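# Sharp Decay Exponents for System Level Control of the Diffusion Equation with Discrete Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion equation on $\mathbb R^d$, $d\ge2$, is considered under state feedback through a discrete array of actuators of finite density $\rho$. The fastest possible decay of its closed-loop responses is determined, up to constants in the exponents. In space it is $\exp(-c\rho^{1/(d-1)}|x|^{d/(d-1)})$. In time it is $\exp(-c(\rho^{2/d}t)^{d/(d-2)})$ for $d\ge3$ and $\exp(-e^{c\rho t})$ for $d=2$. No placement or shaping of actuators of bounded size does better, so finite spatial support and finite impulse response constraints are always infeasible. Almost every periodic array with $d+1$ point actuators per cell attains both rates with one internally stable controller. In contrast, only exponential decay in time is possible with $d$ or fewer actuators per cell, or on a cubic lattice with any number per cell.

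## I. Introduction

Continuum systems are controlled by discrete hardware. A plate or a solid has infinitely many degrees of freedom per unit volume, but carries only finitely many actuators there. A basic question for distributed design is how tightly such hardware can confine a disturbance in space and time.

*System Level Synthesis* (SLS) [1] makes this question central. It optimizes over the closed-loop mappings, imposes locality as a convex constraint on them, and builds a controller that inherits their structure. The method is useful only when the constraint is feasible.

Conger, Leeman and Hoffmann [2] extended SLS to continuous spatial domains in discrete time. They noted that underactuation makes the feasibility of support constraints difficult to ensure, and left the issue for future work. McCurdy, Gusty and Jensen [3] treated continuous time for the fully actuated diffusion equation on the circle, and proposed constraining the decay of the responses instead of their support. *This leaves open which decay constraints can be met once the actuators are discrete.*

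Existing results do not settle this. Optimal gains and responses decay exponentially for many spatially invariant and networked systems [4], [5], but these estimates do not give the fastest achievable decay. Null control on $\mathbb R^d$ is possible from thick sets [6], [7], which supply infinitely many inputs per unit volume. Finitely many points do not suffice on bounded domains of dimension at least two [8]. Approximate control from a lattice is studied in [9], where the error is reduced by refining the lattice. Closest to our construction is the sampling of bandlimited heat flows on the line. There, uniform arrays have blind spots that nonuniform periodic arrays remove [10], [11]. We need one fixed array that handles every bandwidth, in higher dimensions and with optimal estimates.

For diffusion on $\mathbb R^d$ with $d\ge2$ and full state measurement, this paper proves the following.

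- Every array of finite density obeys a spatial limit with exponent $d/(d-1)$. It also obeys a temporal limit with exponent $d/(d-2)$, which becomes doubly exponential when $d=2$ (Theorem 1).
- Periodic arrays with $d+1$ point actuators per cell attain both limits under a generic Diophantine condition, up to constants in the exponents. The dependence on the density also matches (Theorem 2).
- The number $d+1$ is minimal, and cubic lattices never attain the temporal limit (Theorem 3).
- The responses admit an internally stable implementation. For a variant of these arrays with bounded actuator profiles, the decay constraint with a free prefactor leaves the infimal LQR cost of compactly supported initial states unchanged (Propositions 2 and 3).

The construction draws on the moment method [12], Diophantine placement of point sensors [13], Bézout identities as used in deconvolution [14], and the alternation of control and dissipation due to Lebeau and Robbiano [15]. The temporal limit is related to the Poisson sensitivity integral [16].

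## II. Notation & Mathematical Preliminaries

Throughout, $d\ge2$. We write $B_r$ for the closed ball of radius $r$ about the origin, and $\|\cdot\|_1$ for the $L^1$ or total variation norm. The Fourier transform is $\hat f(\xi)=\int e^{-\mathrm i\xi\cdot x}f(x)\,dx$, and the dot product on $\mathbb C^d$ is bilinear. Signals vanish for $t<0$. Constants $c,C>0$ may change from line to line, and $c_d,C_d$ depend only on $d$. Set

$$
\Theta(t)=\begin{cases}e^t,&d=2,\\ t^{d/(d-2)},&d\ge3.\end{cases}
$$

Two results are quoted.

*Skoda's division theorem* [17], in a special case. Let $g=(g_1,\dots,g_p)$ be holomorphic on an open ball in $\mathbb C^d$, with $p\ge d+1$ and $\int|g|^{-4d-2}<\infty$. Then there is a holomorphic $a=(a_1,\dots,a_p)$ with

$$
\sum_i a_ig_i=1,\qquad \int|a|^2|g|^{-4d}\le2\int|g|^{-4d-2}.
$$

*The Turán–Nazarov inequality* [18]. If $f(t)=\sum_{i=0}^n c_ie^{2\pi\mathrm i m_it}$ with distinct integers $m_i$, and $F\subset[0,1]$ has positive measure, then $\sum_i|c_i|\le(C/|F|)^n\sup_F|f|$, with $C$ absolute.

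## III. Problem Set Up

### A. Diffusion Dynamics

With the diffusivity normalized to one, the plant is

$$
P\psi=Bu+w,\qquad P=\partial_t-\Delta,\qquad Bu=\sum_ju_j(t)\,b_j. \tag{1}
$$

An *array* is a sequence of real measures $b_j$ with $\sup_j\|b_j\|_1<\infty$, each supported within a fixed distance of a point $x_j$. We assume that its *density*

$$
\rho=\limsup_{L\to\infty}\,(2L)^{-d}\,\#\{j:x_j\in[-L,L]^d\}
$$

is positive and finite. Both point sources and distributed profiles are allowed, and the profiles may overlap and cover all of space.

### B. Closed-Loop Mappings

**Definition 1.** A *closed-loop pair* consists of measurable control responses $\Phi^u_j(t,y)$, with $\sum_j\int_0^T|\Phi_j^u(t,y)|\,dt<\infty$ for all $T$ and $y$, and the state response

$$
\Phi^\psi(t,\cdot,y)=e^{t\Delta}\delta_y+\sum_j\int_0^t\Phi^u_j(t',y)\,e^{(t-t')\Delta}b_j\,dt'. \tag{2}
$$

Its *leakage* beyond radius $r$ and after time $\tau$ is

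$$
E(r,\tau)=\sup_y\int_\tau^\infty\!\!\int_{|x-y|\ge r}|\Phi^\psi(t,x,y)|\,dx\,dt.
$$

The pair is *stable* if $E(0,0)<\infty$.

These kernels are the responses to an impulse at $y$. They define time-invariant operators, for which (2) is the affine SLS constraint $P\Phi^\psi-B\Phi^u=I$. We use $L^1$ norms because they accommodate point sources in every dimension.

Suppose that $\varphi$ and its distributional Laplacian are continuous with compact support, and that $\int\varphi\,db_j=0$ for all $j$. By (2), $\int\Phi^\psi\varphi\,dx$ starts at $\varphi(y)$ and has time derivative $\int\Phi^\psi\Delta\varphi\,dx$. Hence

$$
\int_0^\infty\!\!\int e^{-st}\,\Phi^\psi(t,x,y)\,(s-\Delta)\varphi(x)\,dx\,dt=\varphi(y) \tag{3}
$$

whenever $e^{-st}\Phi^\psi(\cdot,\cdot,y)$ is integrable.

## IV. Optimal Decay of the Closed-Loop Mappings

### A. Limits for Arbitrary Arrays

**Theorem 1.** *For every array of density $\rho$ and every stable closed-loop pair:*

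*(a) for all sufficiently large $r$,*
$$E(r,0)\ge\exp\big(-C_d\,\rho^{1/(d-1)}r^{d/(d-1)}\big);$$

*(b) for a sequence of times $\tau\to\infty$,*
$$E(0,\tau)\ge\exp\big(-\Theta(C_d\,\rho^{2/d}\tau)\big).$$

*Proof:* See Appendices A and B. ∎

The theorem assumes no bound on the size or spatial range of the controls. In particular, no stable pair confines all disturbances to a fixed radius or removes them in a fixed time.

### B. Nonresonant Arrays

Let $\Gamma\subset\mathbb R^d$ be a full-rank lattice, and let $e_1,\dots,e_d$ be a basis of its dual $\Gamma^*=\{k:k\cdot\Gamma\subset2\pi\mathbb Z\}$. Choose offsets $p_0,\dots,p_d\in\mathbb R^d$ and *profiles* $\beta_1,\dots,\beta_J$, which are finite real measures of compact support. Place a translate of each profile at every site of $\bigcup_i(\Gamma+p_i)$.

**Definition 2.** This array is *nonresonant* if the following hold for some $c,C,\nu>0$.

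- **(N1)** $\big|\sum_{i,l}Z_{il}\,e_i\cdot e_l\big|\ge c\|Z\|^{-\nu}$ for every nonzero symmetric integer matrix $Z$.
- **(N2)** $\big|\det[e^{-\mathrm ik_l\cdot p_i}]_{l,i=0}^d\big|\ge c(\max_l|k_l|)^{-\nu}$ for all distinct $k_0,\dots,k_d\in\Gamma^*$.
- **(N3)** $\max_\alpha|\hat\beta_\alpha(\zeta)|\ge ce^{-C|\zeta|}$ for all $\zeta\in\mathbb C^d$.

**Lemma 1.** *Condition (N1) holds for almost every lattice. For every lattice, (N2) holds for almost every choice of offsets. Condition (N3) holds for point actuators ($J=1$, $\beta_1=\delta_0$). It also holds for a suitable pair of continuous profiles with arbitrarily small support.*

*Proof:* See Appendix C. ∎

The main result uses the weight

$$
W_c(t,x)=\exp\Big(c\,\rho^{1/(d-1)}|x|^{d/(d-1)}+\Theta(c\,\rho^{2/d}t)\Big).
$$

**Theorem 2.** *For every nonresonant array there are $c>0$ and a closed-loop pair such that*

$$
\sup_{t>0,\;y}\Big[\int W_c(t,x-y)|\Phi^\psi(t,x,y)|\,dx+\sum_jW_c(t,x_j-y)|\Phi_j^u(t,y)|\Big]<\infty. \tag{4}
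$$

*In particular, for all $r,\tau\ge0$,*

$$
E(r,\tau)\le C\exp\Big(-c\,\rho^{1/(d-1)}r^{d/(d-1)}-\Theta(c\,\rho^{2/d}\tau)\Big).
$$

*The same $c$ serves for all dilations of the array.*

The proof is given in Section V. In the physical dimensions, Theorems 1 and 2 give these optimal rates.

| | Space | Time |
|---|---|---|
| $d=2$ | $\exp(-c\rho r^2)$ | $\exp(-e^{c\rho\tau})$ |
| $d=3$ | $\exp(-c\rho^{1/2}r^{3/2})$ | $\exp(-c\rho^2\tau^3)$ |

**Remark 1.** For point actuators, multiply $\Phi^\psi$ by $e^{-h\cdot(x-y)+(a-|h|^2)t}$, and multiply $\Phi_j^u$ by the same factor at $x=x_j$. This gives a pair for the plant with generator $\Delta+2h\cdot\nabla+a$, and (4) holds with any smaller $c$. Thus an arbitrarily sparse nonresonant array handles every constant drift $h$ and reaction rate $a$.

### C. Resonant Arrays

**Theorem 3.** *Consider a $\Gamma$-periodic array with $m$ actuators of arbitrary profiles per cell.*

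*(a) If $m\le d$, or if $\Gamma$ is a multiple of $\mathbb Z^d$, there is $\lambda>0$ such that every closed-loop pair has $E(0,\tau)\ge e^{-\lambda\tau}/\lambda$ for all $\tau\ge0$.*

*(b) If $m\le d-1$, or if $d\ge3$ and $\Gamma$ is a multiple of $\mathbb Z^d$, there is $\eta>0$ such that every closed-loop pair satisfies, for some $y$,*

$$
\int_0^\infty\Big[\int e^{\eta|x-y|}|\Phi^\psi|\,dx+\sum_je^{\eta|x_j-y|}|\Phi^u_j|\Big]dt=\infty.
$$

*Proof:* (a) There are $m+1$ points $k\in\Gamma^*$ on a sphere, with some center $\xi$ and radius $\eta$. If $m\le d$, use $0,e_1,\dots,e_m$. For a cubic lattice, use the fact that $n_1^2+n_2^2=5^l$ has $4(l+1)$ integer solutions.

Some nonzero combination $v=\sum_kc_ke^{\mathrm i(k-\xi)\cdot x}$ is annihilated by the $m$ actuators of one cell. Translation by an element of $\Gamma$ multiplies $v$ by a constant, so every actuator annihilates $v$. With $\lambda=\eta^2$, (2) gives $\int\Phi^\psi v\,dx=e^{-\lambda t}v(y)$. Now let $|v(y)|$ approach $\sup|v|$.

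(b) Here the points and the center can be chosen in a hyperplane, with unit normal $n$. Choose the coefficients so that the actuators annihilate the harmonic function $v=e^{\eta n\cdot x}\sum_kc_ke^{\mathrm i(k-\xi)\cdot x}$, and take $y$ with $v(y)\ne0$. If the displayed integral were finite, Fubini's theorem in (2) would give $\int\Phi^\psi v\,dx=v(y)$ for all $t$. This contradicts integrability in $t$. ∎

## V. Construction of the Closed-Loop Mappings

Fix a nonresonant array. An input aimed at frequency $\xi$ also excites the aliases $\xi+k$, $k\in\Gamma^*$. Its time profile can separate $\xi$ from $\xi+k$ unless they decay at the same rate, that is, unless

$$
L_k(\xi):=2\xi\cdot k+|k|^2
$$

vanishes. Condition (N1) allows at most $d$ such resonances at once, and the $d+1$ offsets can cancel any $d$ aliases. These choices must be combined analytically in $\xi$ for the input to be localized. The next lemma does this.

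For large $\Lambda$, let $K=\{k\in\Gamma^*:0<|k|\le3\Lambda\}$. For each subset $S\subset K$ with $d$ elements, put

$$
q_S(\zeta)=\prod_{k\in K\setminus S}\Lambda^{-2}L_k(\zeta).
$$

**Lemma 2.** *There are holomorphic functions $a_{\alpha,S}$ on $|\zeta|<4\Lambda$, bounded by $e^{C\Lambda^d}$ on $|\zeta|\le3\Lambda$, such that*

$$
\sum_{\alpha,S}a_{\alpha,S}\,\hat\beta_\alpha\,q_S=1. \tag{5}
$$

*Proof:* See Appendix D. ∎

This identity lets us remove all frequencies below $\Lambda$.

**Proposition 1.** *There are $A\ge1$ and $\Lambda_0\ge4$ with the following property. For $\Lambda\ge\Lambda_0$, put $T=A\Lambda^{d-2}$. For each $y$ there are real controls on $[0,T]$, measurable in $(t,y)$ and zero for $|x_j-y|>A\Lambda^{d-1}$, such that the state starting from $\delta_y$ satisfies*

$$
\|\psi(T)\|_1\le e^{-\Lambda^d},\qquad \|\psi(t)\|_1+\sum_j|u_j(t)|\le e^{A\Lambda^d}, \tag{6}
$$

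$$
\int_{|x-y|>R}|\psi(t,x)|\,dx\le e^{A\Lambda^d-R^2/(32T)}, \tag{7}
$$

*for $0<t\le T$ and $R\ge2A\Lambda^{d-1}$.*

*Proof:* See Appendix E. ∎

*Proof of Theorem 2:* We apply Proposition 1 repeatedly to what remains, using a larger $\Lambda$ on the parts that have traveled farther. Define

$$
\ell_n=\Lambda_n^d=\Lambda_0^d\Big(1+\frac1{2A}\Big)^n,\qquad T_n=A\Lambda_n^{d-2},\qquad R_n=13A\Lambda_n^{d-1}.
$$

Call the response given by Proposition 1 with $\Lambda=\Lambda_n$ *stage $n$*. For $q\ge n$ we have $R_q^2/(32T_n)\ge5A\ell_q$. By (7), the mass of this stage at distance greater than $R_q$ from its starting point is always at most

$$
e^{-4A\ell_q}\le e^{-2A\ell_{q+1}}. \tag{8}
$$

Split the terminal state of stage $n$ into pieces indexed by $n'>n$. Piece $n+1$ lies within distance $R_{n+1}$ of the starting point. For $n'\ge n+2$, piece $n'$ lies at distances in $(R_{n'-1},R_{n'}]$. By (6), (8) and the identity $\ell_n=2A(\ell_{n+1}-\ell_n)$, piece $n'$ has mass at most $e^{-2A(\ell_{n'}-\ell_n)}$.

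Apply stage $0$ to $\delta_y$. Whenever a stage ends, apply stage $n'$ to its piece $n'$, by superposition over starting points. The resulting runs are indexed by chains $0=n_0<\dots<n_k=n$. At most $2^n$ chains end at $n$, and each such run has initial mass at most $e^{-2A(\ell_n-\ell_0)}\le1$. Put

$$
\Omega_q=\Big\{(t,x):t\le\sum_{i\le q}T_i,\ \ |x-y|\le2\sum_{i\le q}R_i\Big\}.
$$

Consider a run whose chain ends at $n$. Its controls, and the part of its state within $R_n$ of the starting point, lie in $\Omega_n$. At each time they have total size at most $Ce^{-A\ell_n}$. For $q>n$, the part of its state at distances in $(R_{q-1},R_q]$ lies in $\Omega_q$ and has mass at most $e^{-2A\ell_q}$.

The radius of $\Omega_q$ is at most $C\Lambda_q^{d-1}$. Its duration is at most $C\Lambda_q^{d-2}$ if $d\ge3$, and at most $C\log\Lambda_q$ if $d=2$. For small $c$, therefore, $W_c(t,x-y)\le e^{\ell_q/2}$ on $\Omega_q$ for every $q$. Let $(\Phi^\psi,\Phi^u)$ be the sum of all runs. The expression in (4) is then at most $C\sum_q2^qe^{-\ell_q/2}<\infty$.

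To verify (2), extend each run by zero outside its time interval. Its state is the Duhamel response to its initial measure and controls, minus the free evolution of its terminal state. That terminal state is the sum of the initial measures of the runs that directly follow it. All these masses are summable, so they cancel and leave (2).

The leakage bound follows by integrating (4) in time, using $\Theta(a+b)\ge\Theta(a)+\Theta(b)-\Theta(0)$. Finally, the scaling $(t,x,\rho)\mapsto(h^2t,hx,h^{-d}\rho)$ preserves both the equation and $W_c$. ∎

## VI. Internally Stable Implementation

We use the architecture of [1] with the filter $G=P+1$ chosen in [3]. A preliminary smoothing makes its blocks bounded.

Let $\kappa$ be the heat kernel multiplied by a smooth, compactly supported space-time cutoff equal to one near the origin. Then $P\kappa=\delta-\omega$, where $\omega$ is smooth with compact support in $t\ge0$. Regard $\kappa$ and $\omega$ as convolution operators. With the pair from Theorem 2, set

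$$
\Psi^\psi=\kappa+\Phi^\psi\omega,\qquad\Psi^u=\Phi^u\omega.
$$

Then $P\Psi^\psi-B\Psi^u=I$. With measurement noise $n$, the controller is

$$
v=\psi+n+(I-\Psi^\psi G)v,\qquad u=\Psi^uGv. \tag{9}
$$

**Proposition 2.** *For a nonresonant array, the kernels of $(\Psi^\psi,\Psi^u)$ and of the blocks $(I-\Psi^\psi G,\Psi^uG)$ satisfy (4) with any smaller $c$. The interconnection of (1) and (9) is well posed and has responses $(\Psi^\psi,\Psi^u)$. The map $(w,n)\mapsto(\psi,u,v)$ is bounded in the space-time $L^1$ norms. If the profiles are bounded functions, it is also bounded in $L^2$, so all its transfer functions lie in $\mathcal H_\infty$.*

*Proof:* The blocks are

$$
I-\Psi^\psi G=\omega-\kappa-\Phi^\psi(G\omega),\qquad\Psi^uG=\Phi^u(G\omega).
$$

A bounded shift of the argument of $W_c$ is absorbed by decreasing $c$, which gives the kernel bounds. These bounds are uniform in time, so the interconnection is a Volterra equation with a unique solution.

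The first equation of (9) reads $\Psi^\psi Gv=\psi+n$. Applying $P$ gives $Gv=w+Pn$, and hence

$$
v=n+G^{-1}(w-n),\qquad u=\Psi^uGv,\qquad\psi=\Psi^\psi Gv-n.
$$

The kernel of $G^{-1}$ is $e^{-t}$ times the heat kernel and has mass one. This proves the $L^1$ claim, and taking $n=0$ identifies the responses.

Now suppose the profiles are bounded. Let $z(\cdot,\cdot,y)$ be the kernel of $\Phi^\psi\omega$ or $\Phi^\psi(G\omega)$. By (4), $|Pz|\le C/W_{c'}(t,x-y)$ for every $c'<c$. The identity $z=\kappa*Pz+\omega*z$ gives the same pointwise bounds for $z$. The control kernels are bounded pointwise by (4). Schur's test then gives boundedness in $L^2$. ∎

## VII. LQR Control with Decay Constraints

For $\gamma>0$ and an initial state $\psi_0$, consider the cost

$$
\mathcal J=\int_0^\infty\big(\gamma^2\|\psi(t)\|_{L^2}^2+\|u(t)\|_{\ell^2}^2\big)\,dt.
$$

**Proposition 3.** *Let the array be nonresonant with bounded profiles, let $c$ be as in Theorem 2, and let $0<c'<c$. For compactly supported $\psi_0\in L^2$, the infimum of $\mathcal J$ is unchanged by the convex constraint*

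$$
\int_0^\infty\Big[\int W_{c'}(t,x)|\psi|\,dx+\sum_jW_{c'}(t,x_j)|u_j|\Big]dt<\infty.
$$

*Proof:* Let $(\psi,u)$ have finite cost. Let $(\psi_N,u_N)$ be its restriction to $t\le N$ and $|x|,|x_j|\le N$. The residual

$$
f_N=P(\psi-\psi_N)-B(u-u_N)=\delta(t)\psi_0-P\psi_N+Bu_N
$$

has compact support, and $(\psi_N+\Psi^\psi f_N,\;u_N+\Psi^uf_N)$ is a trajectory from $\psi_0$.

By the preceding proof, $\Psi^\psi$, $\Psi^u$ and their products with $P$ are bounded in $L^2$. So is $B$. The first expression for $f_N$ therefore shows that these trajectories converge to $(\psi,u)$ in $L^2$. They satisfy the constraint by (4), because $\kappa*f_N\in L^2$ has compact support and $\omega*f_N$ is smooth with compact support. ∎

## VIII. Conclusion

For diffusion in two or more dimensions, a finite actuator density rules out exact localization and limits the decay that can replace it. Generic periodic arrays with $d+1$ point actuators per cell attain the optimal exponents, while cubic arrays do not.

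The best constants in the exponents are not determined here. The prefactor in Theorem 2 depends on the Diophantine constants of the array and may be large. Estimating both, and treating discrete sensing and other PDEs, are natural next problems.

## Appendix

### A. Proof of Theorem 1(a)

If $H$ is a homogeneous harmonic polynomial of degree $k$, then $v(x)=H(x)h_k(|x|)$ solves $\Delta v=v$, where

$$
h_k(r)=\sum_{i\ge0}\frac{(r^2/4)^i}{i!\,(k+d/2)_i},\qquad1\le h_k(r)\le e^r,
$$

and $(\cdot)_i$ is the rising factorial. Let $V_n$ be the span of these solutions for $k\le n$. Its dimension is at least $n^{d-1}/(d-1)!$. Different degrees are orthogonal on spheres, so

$$
\|v\|_{L^2(B_{4r})}\le4^{n+d/2}e^{4r}\|v\|_{L^2(B_r)},\qquad v\in V_n. \tag{10}
$$

For $r\ge1$, take a smooth $\chi$ equal to one on $B_{2r}$ and supported in $B_{3r}$, with first and second derivatives bounded uniformly in $r$. For large $r$, at most $2\rho(8r)^d$ actuators meet $B_{3r}$. With $n=\lceil C_d(\rho r^d)^{1/(d-1)}\rceil$, there is therefore a nonzero $v\in V_n$ such that every actuator annihilates $\chi v$.

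Let $y$ maximize $|v|$ on $B_r$, and apply (3) with $s=1$ and $\varphi=\chi v$. The function $(1-\Delta)(\chi v)$ is supported at distance at least $r$ from $y$. By interior elliptic estimates it is bounded by $C\|v\|_{L^2(B_{4r})}$. Using (10),

$$
|v(y)|\le C\,E(r,0)\,4^ne^{4r}r^{d/2}\,|v(y)|.
$$

Since $v(y)\ne0$ and $d/(d-1)>1$, the claim follows. ∎

### B. Proof of Theorem 1(b)

Suppose that $E(0,\tau)\le e^{-\Theta(\mu\tau)}$ for all large $\tau$, where $\mu>0$. It suffices to show that $\mu\le C_d\rho^{2/d}$. Define

$$
M(\sigma)=\sup_y\int_0^\infty e^{\sigma t}\|\Phi^\psi(t,\cdot,y)\|_1\,dt.
$$

Summing over unit time intervals gives $\log M(\sigma)\le C+\sigma+\sup_{t\ge0}[(\sigma+1)t-\Theta(\mu t)]$. Thus, as $\sigma\to\infty$,

$$
\log M(\sigma)\le(1+o(1))\begin{cases}\mu^{-1}\sigma\log\sigma,&d=2,\\(\sigma/\mu)^{d/2},&d\ge3.\end{cases} \tag{11}
$$

*Step 1: A matrix of low rank.* Let $\Lambda$ be a large integer, and set $L=\Lambda^d$, $N=L\Lambda$ and $n=N^d$. For $k\in\{1,\dots,N\}^d$, let $\varphi_k$ be the orthonormal Dirichlet sine modes of $[0,L]^d$, extended by zero. Their eigenvalues are $\lambda_k=\pi^2|k|^2/L^2\le d\pi^2\Lambda^2$. Put $D=\operatorname{diag}(\lambda_k)$ and

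$$
X_{kl}(s)=\int_0^\infty\!\!\iint e^{-st}\varphi_k(x)\Phi^\psi(t,x,y)\varphi_l(y)\,dx\,dy\,dt.
$$

The matrix $X$ is entire, and $\|X(s)\|\le2^dnM(\sigma)$ for $\operatorname{Re}s\ge-\sigma$.

Require $\varphi=\sum_kc_k\varphi_k$ to have zero normal derivative on the boundary of the cube and to be annihilated by all actuators. For large $\Lambda$, the number of linear conditions is at most

$$
2dN^{d-1}+2\rho(4L)^d\le m:=3\rho(4L)^d.
$$

Such a $\varphi$ is $C^1$ on $\mathbb R^d$, and $\Delta\varphi=-\sum_k\lambda_kc_k\varphi_k$ is continuous. Integrating (3) against $\varphi_l(y)$ shows that $(c_k)$ lies in the left kernel of

$$
Y(s)=(s+D)X(s)-I.
$$

Hence $\operatorname{rank}Y(s)\le m$ for every $s$.

*Step 2: A determinant.* Define

$$
\begin{aligned}
f(s)&=\det\big(I+(\Lambda-s)Y(s)(\Lambda+D)^{-1}\big)\\
&=\det\big((s+D)\,[I+(\Lambda-s)X(s)]\,(\Lambda+D)^{-1}\big).
\end{aligned}
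$$

This entire function has $f(\Lambda)=1$ and is divisible by $\prod_k(s+\lambda_k)$.

Put $\sigma=4\Lambda+2d\pi^2\Lambda^2$ and $z=(2\Lambda-s)/\sigma$. On the half-disc $|z|\le1$, $\operatorname{Re}z\ge0$, the bound $|\det(I+Z)|\le(1+\|Z\|)^{\operatorname{rank}Z}$ gives

$$
\log|f|\le m\big(C\log\Lambda+\log^+M(\sigma)\big).
$$

On its diameter $\operatorname{Re}s>0$, so there $\log|f|\le Cm\log\Lambda$.

*Step 3: Counting zeros.* The point $s=\Lambda$ corresponds to $z_0=\Lambda/\sigma$. The zeros $-\lambda_k$ correspond to $z_k=(2\Lambda+\lambda_k)/\sigma\in[2z_0,1/2]$. Multiply $f$ by $\prod_k(z+z_k)/(z-z_k)$, which leaves it holomorphic. This product has modulus one on the diameter and at most $3^n$ on the arc.

The harmonic measure of the arc at $z_0$ is $(4/\pi)\arctan z_0\le2z_0$. The two-constants theorem yields

$$
\sum_k\log\frac{z_k+z_0}{z_k-z_0}\le Cm\log\Lambda+2z_0\big(m\log^+M(\sigma)+n\log3\big).
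$$

The left side is at least $2z_0\sum_kz_k^{-1}$. Also $n\log3\le0.6\sum_kz_k^{-1}$, since $z_k\le1/2$. Therefore

$$
\log^+M(\sigma)\ge\frac{0.4}{m}\sum_kz_k^{-1}-C\Lambda\log\Lambda. \tag{12}
$$

If $d\ge3$, use $\sum_kz_k^{-1}\ge2L^d\Lambda^d$. If $d=2$, the indices with $L\sqrt\Lambda\le|k|\le L\Lambda$ contribute at least

$$
c_d\sigma L^2\sum|k|^{-2}\ge c_d\sigma L^2\log\Lambda.
$$

For large $\Lambda$, the right side of (12) is thus at least $c_d\sigma^{d/2}/\rho$ when $d\ge3$, and at least $c_d\sigma\log\sigma/\rho$ when $d=2$. Comparison with (11) gives $\mu^{d/2}\le C_d\rho$. ∎

### C. Proof of Lemma 1

*(N1).* Within a bounded set of Gram matrices $Q=(e_i\cdot e_l)$, the set where $|\operatorname{tr}ZQ|<\|Z\|^{-\nu}$ has measure at most $C\|Z\|^{-\nu}$. This is summable over $Z$ for large $\nu$, and $\operatorname{tr}ZQ=0$ only on a null set. The Borel–Cantelli lemma gives (N1) for almost every $Q$. The map from bases to Gram matrices is a submersion, so (N1) holds for almost every basis.

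*(N2).* Choose the offsets independently and uniformly in $\mathbb R^d/\Gamma$. Fix distinct $k_0,\dots,k_d$, and let $D_i$ be the leading minor of order $i+1$ of the matrix in (N2). Then $|D_0|=1$. As a function of $p_i$, the minor $D_i$ is a trigonometric polynomial with at most $i+1$ terms, one of which has coefficient $D_{i-1}$.

Choose $h\in\Gamma$ for which the numbers $k_l\cdot h$ are distinct. Apply the Turán–Nazarov inequality on the circles $p_i+th$, $0\le t\le1$, and average over $p_i$. Given earlier offsets with $D_{i-1}\ne0$, the event $|D_i|\le\varepsilon|D_{i-1}|$ has probability at most $C\varepsilon^{1/i}$. Hence

$$
\Pr(|D_d|\le\varepsilon^d)\le C\varepsilon^{1/d},\qquad0<\varepsilon<1.
$$

In particular $D_d\ne0$ almost surely. Take $\varepsilon$ to be a large negative power of $\max_l|k_l|$ and apply Borel–Cantelli.

*(N3).* This is immediate for $\delta_0$. The operator $\Delta^d$ has a continuous fundamental solution, a multiple of $|x|^d$ or of $|x|^d\log|x|$. Let $\beta_1$ be its product with a smooth cutoff of small support that equals one near the origin. Then $\beta_2=\delta_0-\Delta^d\beta_1$ is smooth, and $(-\zeta\cdot\zeta)^d\hat\beta_1+\hat\beta_2=1$. This implies (N3). ∎

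### D. Proof of Lemma 2

*Step 1: Few resonances.* Put $\nu'=\nu(d+2)+d+1$. We claim that, for large $\Lambda$ and every $\xi\in\mathbb R^d$, at most $d$ elements of $K$ satisfy $|L_k(\xi)|<\Lambda^{-\nu'}$.

Otherwise, choose among them a minimal linearly dependent set $k_1,\dots,k_q$, where $2\le q\le d+1$. By Cramer's rule, $\sum_in_ik_i=0$ for some nonzero integers $n_i$ with $|n_i|\le C\Lambda^d$.

The tensor $\sum_in_i\,k_i\otimes k_i$ is nonzero. Indeed, if $q\ge3$, its first $q-1$ terms sum to a tensor of rank $q-1\ge2$, which the last term cannot cancel. If $q=2$, then $k_2=\vartheta k_1$ with $\vartheta\ne1$, and the tensor is $n_1(1-\vartheta)\,k_1\otimes k_1$.

In the basis $e_1,\dots,e_d$, this tensor is a symmetric integer matrix of norm at most $C\Lambda^{d+2}$. By (N1),

$$
c\Lambda^{-\nu(d+2)}\le\Big|\sum_in_i|k_i|^2\Big|=\Big|\sum_in_iL_{k_i}(\xi)\Big|\le C\Lambda^{d-\nu'}.
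$$

This is false for large $\Lambda$, which proves the claim.

*Step 2: A lower bound for one product.* Fix $|\zeta|<4\Lambda$ and put $\xi=\operatorname{Re}\zeta$, so that $|L_k(\zeta)|\ge|L_k(\xi)|$. Choose $S$ to contain the exceptional indices from Step 1.

The set $K$ is covered by $C\Lambda^{d-1}$ lattice lines parallel to $e_1$. Along each line, $L_k(\xi)$ is a real quadratic in the integer coordinate, with leading coefficient $|e_1|^2$. Consequently,

$$
\#\{k\in K:|L_k(\xi)|\le\Lambda^2e^{-t}\}\le C\Lambda^{d-1}(1+\Lambda e^{-t/2}).
$$

It follows that

$$
\sum_{k\in K\setminus S}\log^+\frac{\Lambda^2}{|L_k(\xi)|}\le C\int_0^{(\nu'+2)\log\Lambda}\Lambda^{d-1}(1+\Lambda e^{-t/2})\,dt\le C\Lambda^d.
$$

Thus $|q_S(\zeta)|\ge e^{-C\Lambda^d}$.

*Step 3: Division.* Let $g=(\hat\beta_\alpha q_S)_{\alpha,S}$. Step 2, (N3) and $|K|\le C\Lambda^d$ give $e^{-C\Lambda^d}\le|g|\le e^{C\Lambda^d}$ on $|\zeta|<4\Lambda$. Skoda's theorem provides (5) with $\int|a|^2\le e^{C\Lambda^d}$. The mean value inequality gives the pointwise bound on $|\zeta|\le3\Lambda$. ∎

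### E. Proof of Proposition 1

Write $\ell=\Lambda^d$ and $T_*=\Lambda^{d-2}$. Constants below are independent of $\Lambda$ and $y$.

*Step 1: The controls.* Convolve $|K|+1$ copies of a fixed smooth probability density, scaled to the interval $(0,T_*/(|K|+1))$. This interval has length at least $c\Lambda^{-2}$. The result $\theta$ is supported in $(0,T_*)$, has integral one, and satisfies

$$
\|\theta^{(n)}\|_\infty\le(C\Lambda^2)^{n+1},\qquad n\le|K|.
$$

Define

$$
H_{\alpha,S}(t,\zeta)=-a_{\alpha,S}(\zeta)\,e^{-t\zeta\cdot\zeta}\Big[\prod_{k\in K\setminus S}\frac{L_k(\zeta)+\partial_t}{\Lambda^2}\Big]\theta(t).
$$

Since $T_*\Lambda^2=\ell$, we have $|H_{\alpha,S}|\le e^{C\ell}$ for $|\zeta|\le3\Lambda$. For real $\xi$, integration by parts gives

$$
\int e^{t|\xi+k|^2}H_{\alpha,S}(t,\xi)\,dt=\begin{cases}-a_{\alpha,S}(\xi)\,q_S(\xi),&k=0,\\0,&k\in K\setminus S.\end{cases} \tag{13}
$$

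Let $N$ be an integer to be chosen. Convolve the indicator of $B_{3\Lambda/2}$ with $N$ copies of a fixed mollifier scaled to radius $\Lambda/(2N)$. The result $\chi$ equals one on $B_\Lambda$ and is supported in $B_{2\Lambda}$. Its derivatives of order $n\le N$ are bounded by $(CN/\Lambda)^n$. Let $f_{\alpha,S}(t,\cdot)$ be the Schwartz function with Fourier transform $\chi H_{\alpha,S}(t,\cdot)$.

By (N2) and Cramer's rule, there are coefficients $c_{S,i}$ with $|c_{S,i}|\le C\Lambda^\nu$ such that

$$
m_S(k)=\sum_{i=0}^dc_{S,i}\,e^{-\mathrm ik\cdot p_i}
$$

equals one at $k=0$ and vanishes on $S$. Let $V$ be the volume of a cell of $\Gamma$. Drive the actuator with profile $\beta_\alpha$ at the site $x\in\Gamma+p_i$ by

$$
u_{\alpha,x}(t)=V\sum_Sc_{S,i}\,f_{\alpha,S}(t,x-y).
$$

*Step 2: Cancellation of low frequencies.* By Poisson summation, the state starting from $\delta_y$ satisfies

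$$
\begin{aligned}
&e^{T_*|\xi|^2+\mathrm i\xi\cdot y}\,\hat\psi(T_*,\xi)\\
&\qquad=1+\sum_{\alpha,S}\hat\beta_\alpha(\xi)\sum_{k\in\Gamma^*}m_S(k)\,e^{\mathrm ik\cdot y}\int e^{t|\xi|^2}(\chi H_{\alpha,S})(t,\xi-k)\,dt.
\end{aligned}
$$

Let $|\xi|\le\Lambda$. Only indices with $|k|\le3\Lambda$ contribute. The terms with $k\in S$ vanish because $m_S(k)=0$. Those with $k\in K\setminus S$ vanish by (13), applied at $\xi-k$. The terms with $k=0$ sum to $-1$ by (5) and (13). Hence

$$
\hat\psi(T_*,\xi)=0\qquad\text{for }|\xi|\le\Lambda. \tag{14}
$$

*Step 3: Localization.* On $B_{2\Lambda}$, Cauchy's estimate bounds the $n$th derivative of $H_{\alpha,S}$ in any frequency coordinate by $n!\Lambda^{-n}e^{C\ell}$. Integrating by parts $N$ times in the inverse Fourier transform gives

$$
|u_{\alpha,x}(t)|\le e^{C_1\ell}\min\Big\{1,\Big(\frac{C_1N}{\Lambda|x-y|}\Big)^N\Big\},
$$

where $C_1$ does not depend on $N$.

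Choose $N=\lceil(C_1+3)\ell\rceil$ and $R_*=eC_1N/\Lambda\le C\Lambda^{d-1}$. At each time, the controls have total size at most $e^{C\ell}$. Those at distance greater than $R_*$ from $y$ have total size at most $CR_*^de^{-3\ell}$. For large $\Lambda$, deleting the latter changes the state by at most $e^{-2\ell}$ in $L^1$ at all times.

*Step 4: Dissipation.* If $g\in L^1$ has $\hat g=0$ on $B_\Lambda$, and $\Lambda^2t\ge1$, then

$$
\|e^{t\Delta}g\|_1\le Ce^{-\Lambda^2t/8}\|g\|_1. \tag{15}
$$

To see this, take a fixed cutoff $\chi_0$ equal to one on $B_{1/2}$ and supported in $B_1$. On $g$, the semigroup acts by the multiplier $(1-\chi_0(\xi/\Lambda))e^{-t|\xi|^2}$. After rescaling $\xi$ by $\Lambda$, its Sobolev norm of order $d$ is at most $Ce^{-\Lambda^2t/8}$. This norm controls the $L^1$ norm of its kernel.

Apply no control after $T_*$. By (14) and (15), the state under the undeleted controls has norm at most $e^{-2\ell}$ at time $AT_*$, provided $A$ is large. Now delete the distant controls and take real parts. Since the profiles are real, this yields (6), after enlarging $A$ and $\Lambda_0$ if necessary.

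Finally, for large $A$, the initial impulse and the remaining inputs have total mass at most $2^{-d/2}e^{A\ell}$ and are supported within $A\Lambda^{d-1}\le R/2$ of $y$. Up to time $T$, the heat kernel has mass at most $2^{d/2}e^{-R^2/(32T)}$ outside $B_{R/2}$. This proves (7). ∎
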